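# Average-Case Complexity of Convex Generalized Linear Problems with Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

### (or: When One Gradient per Pass Is Not Enough)

**Abstract.** Average-case analysis of optimization asks for the fastest method on a random problem with a prescribed spectral density. For quadratic objectives the answer is given by orthogonal polynomials. Here we answer the question for objectives $f(x)+g(Fx)$, where $f$ is separable and strongly convex, $g$ is separable, convex and smooth, and $F$ is an independent rotationally invariant matrix whose bounded limiting spectrum has infinite support. For every $t$, we compute the smallest asymptotic error achievable in $t$ passes over $F$, by any algorithm that multiplies a sublinear number of vectors per pass. This error solves a nonlinear renewal equation, and an explicit message passing algorithm attains it. We then show that the optimum is usually out of reach for methods that multiply one vector per pass, as standard first-order methods do. For regular spectra and non-quadratic $f$ and $g$, all such methods have a strictly worse linear rate, unless the spectrum lies in an explicit family with at most four parameters. This separation is absent for quadratic objectives and for Gaussian matrices.

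## 1 Introduction

### 1.1 Background and motivation

The cost of training a large linear model is often measured in passes over the data matrix. Worst-case theory bounds this number through a condition number, and ignores how the singular values are distributed. Pedregosa and Scieur [PS20] proposed to fix the spectral density instead, and to look for the method that is fastest on average. They found it for quadratic objectives and left the non-quadratic case as an open direction [PS20, Section 8].

We study this question for the problem

$$
\hat x=\arg\min_{x\in\mathbb R^d}\ \sum_{i=1}^d f_i(x_i)+\sum_{j=1}^n g_j\big((Fx)_j\big). \tag{1}
$$

The matrix is rotationally invariant: $F=O_1^\top\Sigma O_0\in\mathbb R^{n\times d}$, with $O_0,O_1$ Haar orthogonal and $\Sigma$ rectangular diagonal. The penalties $f_i$ and the losses $g_j$ are i.i.d. copies of random convex functions $f$ and $g$, independent of $F$. We let $n,d\to\infty$ with $n/d\to\alpha$.

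A *method of width $B$* accesses $F$ through *passes*, each made of two *rounds*. In the first round it chooses $B$ vectors of $\mathbb R^d$ and receives their products with $F$. In the second it chooses $B$ vectors of $\mathbb R^n$ and receives their products with $F^\top$. Its choices and its output $x^{\rm out}$ are arbitrary measurable functions of the previous answers, of all the $f_i$ and $g_j$, of $\Sigma$ and of an independent seed. Proximal gradient descent, momentum, quasi-Newton and primal-dual gradient methods all have width one.

The quantity of interest is the smallest limiting value of $\|x^{\rm out}-\hat x\|^2/d$ after a fixed number $t$ of passes.

### 1.2 Main contributions

- We determine this value exactly for every $t$, over all methods of width $o(d)$, and give an algorithm of width $2t$ that attains it (Theorem 1).
- We obtain the optimal linear rate from the spectral radius of a $2\times2$ matrix of power series (Corollary 1). For regular spectra, it equals the Chebyshev rate of an effective condition number if and only if the problem is quadratic.
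- We show that width one is exponentially suboptimal for regular spectra outside an explicit exceptional set. When neither $f$ nor $g$ is quadratic, our condition on the spectrum is necessary and sufficient (Theorem 2).

### 1.3 Related work

Average-case optimal methods for quadratics were derived in [PS20]. For positive densities on an interval they converge to Polyak momentum [SP20], so that only the edges of the spectrum matter. Concentration, sublinear rates and bilinear games are treated in [PvMPP23, CGP+22, DPS21]. In all these works the iterates are polynomials in the matrix applied to fixed vectors.

Worst-case lower bounds for saddle-point forms of (1) appear in [ZHZ22]. Lower bounds against arbitrary matrix-vector queries are known for linear regression [BHSW20], and [CdL+23] reduces adaptive queries of a rotationally invariant matrix to block Krylov queries. That reduction is suited to tasks that are themselves rotation invariant, whereas (1) has a preferred basis. For several classes of high-dimensional convex problems, parallel queries give essentially no worst-case speedup [Nem94, DG20]. Theorem 2 shows a different behaviour on average.

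Approximate message passing (AMP) is optimal among general first-order methods for estimating a planted signal from an i.i.d. matrix [CMW20, MW22]. Our target is the minimizer and our spectrum is arbitrary, but we share with [MW22] the idea of orthogonalizing the queries.

Describing a minimizer through a convergent AMP trajectory goes back to [BM12]. Gerbelot, Abbara and Krzakala [GAK23] did so for rotationally invariant generalized linear models, to establish the replica formula of [Kab08]. Our equations (5) are a teacher-free form of that formula, and Lemma 2 uses the same device. Divergence-free denoisers and Haar conditioning come from [MP17, RSF19], and long-memory iterations from [OÇW16, Fan22, LHK22]. Freezing the parameters at their fixed point follows [Bol14], and iterates with orthogonal increments appear in [Mon19]. We prove the state evolution we need, because it must hold jointly with the run of an arbitrary competing method.

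## 2 Background on splitting and message passing

We write $E_0=\mathbb R^d$, $E_1=\mathbb R^n$, $N_0=d$, $N_1=n$, $\alpha_0=1$ and $\alpha_1=\alpha$. **A subscript that denotes a block is always read modulo 2.** Round $r$ thus sends vectors of $E_{r-1}$ to $E_r$. Scalar functions act coordinatewise, each coordinate using its own $f_i$ or $g_j$. The variable $Z$ is an independent standard Gaussian, and $o(1)$ means convergence to zero in probability as $d\to\infty$.

### 2.1 Link with operator splitting and orthogonal polynomials

Let $\psi_0=f$, let $\psi_1=g^*$ be the convex conjugate of $g$, and set

$$
S=\begin{pmatrix}0&F^\top\\F&0\end{pmatrix},\qquad K=\begin{pmatrix}0&F^\top\\-F&0\end{pmatrix}.
$$

The pair $\hat\xi=(\hat x,g'(F\hat x))$ solves $0\in\partial\psi(\xi)+K\xi$. Take positive numbers $\gamma_k,\omega_k$, put $\chi_k=1/(\gamma_k+\omega_k)$, and regard $\gamma,\omega,\chi$ as block-scalar matrices. Define

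$$
\eta_k(h)=\arg\min_\xi\Big\{\psi_k(\xi)+\frac{\gamma_k}2\xi^2-h\xi\Big\},\qquad \zeta_k(h)=\frac{\eta_k(h)}{\chi_k}-h .
$$

In the variables $h=(\gamma-K)\xi$ and $w=(\omega+K)\xi$, the optimality condition becomes

$$
w=\zeta(h),\qquad h=Rw,\qquad R=\chi^{-1}(\omega+K)^{-1}-I. \tag{2}
$$

Iterating (2) is Peaceman–Rachford splitting. On $E_k$, the operator $R$ acts as $R_k(S)$, where

$$
R_k(s)=\frac{\omega_{k+1}/\chi_k+(-1)^ks/\chi_{k+1}}{\omega_0\omega_1+s^2}-1 .
$$

A method cannot apply $R$ in one round, so we expand it in polynomials. Let $\mu_0$ and $\mu_1$ be the symmetric laws on $\mathbb R$ under which $s^2$ has the limiting eigenvalue distribution of $F^\top F$ and of $FF^\top$. The orthonormal polynomials $p_{k,j}$ of $\mu_k$ have the parity of $j$ and satisfy

$$
s\,p_{k,j}=a_{k,j+1}\,p_{k,j+1}+a_{k,j}\,p_{k,j-1},\qquad p_{k,0}=1,\quad p_{k,-1}=0, \tag{3}
$$

with Jacobi coefficients $a_{k,j}>0$ for $j\ge1$. We put

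$$
c_{k,j}=\int R_k\,p_{k,j}\,d\mu_k,\qquad \pi_{l,j}=\frac{\alpha_{l-j}}{\alpha_l}\,c_{l-j,j}^2 .
$$

### 2.2 The algorithm and its state evolution

Given $\omega_0,\omega_1>0$, we choose

$$
\chi_k=\int\frac{\omega_{k+1}}{\omega_0\omega_1+s^2}\,d\mu_k,\qquad \gamma_k=\frac1{\chi_k}-\omega_k>0, \tag{4}
$$

so that $c_{k,0}=0$. We then require $\omega_0,\omega_1$ and two further numbers $\tau_0,\tau_1>0$ to solve

$$
\mathbb E\,\eta_k'(\tau_kZ)=\chi_k,\qquad \tau_k^2=\sum_{j\ge1}\pi_{k,j}W_{k-j},\qquad\text{where } W_k=\mathbb E\,\zeta_k(\tau_kZ)^2. \tag{5}
$$

Lemma 1 shows that a solution exists, and we fix one.

For a function $\Phi$, write $\Phi^{[e]}(h)=\mathbb E_Z\Phi(h+\sqrt eZ)$. For $0\le e\le\tau_k^2$, let

$$
\phi_k(e)=W_k-\mathbb E\Big[\zeta_k^{[e]}\big(\sqrt{\tau_k^2-e}\,Z\big)^2\Big].
$$

This is the mean squared error in predicting $\zeta_k(\tau_kZ)$ when a part of its argument, of variance $e$, is unknown. The state evolution is the renewal equation

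$$
e_r=\sum_{j=1}^{r}\pi_{r,j}\,\phi_{r-j}(e_{r-j})+\sum_{j>r}\pi_{r,j}\,W_{r-j},\qquad r\ge0. \tag{6}
$$

**Algorithm 1.** For $r=0,1,\dots,2t$, compute the two vectors of $E_r$

$$
h^r=\sum_{j=1}^r c_{r-j,j}\;p_{r-j,j}(S)\,w^{r-j},\qquad w^r=\zeta_r^{[e_r]}(h^r),
$$

where $h^0=0$. Return $\chi_0(h^{2t}+w^{2t})$.

In round $r$ it suffices to multiply by $S$ the $r$ vectors $S^{r-1-m}w^m\in E_{r-1}$, $m<r$. The algorithm therefore uses $t$ passes and has width $2t$.

## 3 Main results

**Assumption 1.**

(a) For some $\lambda>0$, the function $f:\mathbb R\to[0,\infty]$ is closed and $\lambda$-strongly convex, and $g:\mathbb R\to[0,\infty)$ is convex with $\lambda^{-1}$-Lipschitz derivative.

(b) $\mathbb E[f(0)+g(0)]<\infty$. With positive probability the domain of $f$ is not a single point, and with positive probability $g'(0)\ne0$.

(c) The Haar matrices $O_0,O_1$ are independent of each other and of the $f_i,g_j$. The matrices $\Sigma$ are deterministic and uniformly bounded in operator norm.

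(d) $n/d\to\alpha\in(0,\infty)$, and the eigenvalue distribution of $F^\top F$ converges weakly to a law with infinite support.

Condition (a) says that both $\psi_k$ are $\lambda$-strongly convex, with $\lambda$ arbitrarily small. It covers ridge and elastic net penalties, possibly with box constraints, and the square, Huber and logistic losses. Random singular values can be handled by conditioning.

**Theorem 1 (Optimal error).** *Under Assumption 1, fix $t\ge0$ and let*

$$
\mathcal E_t=\chi_0^2\big(e_{2t}+\phi_0(e_{2t})\big).
$$

*(a) Every method with $t$ passes and width $o(d)$ satisfies $\|x^{\rm out}-\hat x\|^2/d\ge\mathcal E_t-o(1)$.*

*(b) Algorithm 1 satisfies $\|x^{\rm out}-\hat x\|^2/d=\mathcal E_t+o(1)$.*

In particular, $\mathcal E_t$ does not depend on the chosen solution of (5). To describe its decay, let $\beta_k=\mathbb E\,\zeta_k'(\tau_kZ)^2$ and define the $2\times2$ matrices

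$$
P_{lk}(z)=\sum_{j\ge1,\ j\equiv l-k}\pi_{l,j}z^j,\qquad M(z)=P(z)\,\mathrm{diag}(\beta_0,\beta_1).
$$

We call $\psi_k$ *quadratic* if it is almost surely a polynomial of degree two with a deterministic leading coefficient. This is equivalent to $\beta_k=0$. We write $\mathrm{spr}$ for the spectral radius. The following regularity condition holds, for example, for the Marchenko–Pastur, uniform and Beta laws.

**Assumption 2.** The limiting eigenvalue law of $F^\top F$ is supported in $\{0\}\cup[L_-,L_+]$. On $[L_-,L_+]$ it dominates $c\,(u-L_-)^p(L_+-u)^p\,du$ for some $c,p>0$.

**Corollary 1 (Optimal rate).** *Under Assumption 1,*

$$
\rho:=\limsup_{t\to\infty}\mathcal E_t^{1/t}=z_*^{-2}<1,\qquad z_*=\sup\{z\ge1:\ P(z)\text{ is finite and }\mathrm{spr}\,M(z)<1\}.
$$

*Suppose that Assumption 2 also holds, and let*

$$
\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\frac{L_++\omega_0\omega_1}{L_-+\omega_0\omega_1}.
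$$

*If both $\psi_k$ are quadratic, then $\rho=\varrho^2$. Otherwise $\rho>\varrho^2$ and $\mathrm{spr}\,M(z_*)=1$.*

We say that *width one is exponentially suboptimal* if there are $\rho_1>\rho$ and $c>0$ such that, for every $t$, every method of width one with $t$ passes has $\|x^{\rm out}-\hat x\|^2/d\ge c\rho_1^t-o(1)$.

**Theorem 2 (One vector per pass).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that neither $\psi_k$ is quadratic. If*

$$
\text{the numbers } a_{k,j},\ \ k\in\{0,1\},\ j\ge3,\ \text{ depend only on the parity of } k+j, \tag{7}
$$

*then Algorithm 1 can be run with width one. If (7) fails, width one is exponentially suboptimal.*

*(b) Suppose that $\psi_k$ is not quadratic and $\psi_{k+1}$ is. If the points $(a_{k,j}^2+a_{k,j+1}^2,\ a_{k,j+1}^2a_{k,j+2}^2)$, $j=4,6,8,\dots$, are not collinear, width one is exponentially suboptimal.*

*(c) If both $\psi_k$ are quadratic, then for each $t$ some method of width one attains $\mathcal E_t$.*

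Under (7), the law $\mu_0$ is determined by the four numbers $a_{0,1},\dots,a_{0,4}$.

These results count passes, with $d\to\infty$ before $t\to\infty$. Algorithm 1 uses $O(t^2)$ individual products, and we do not determine the best rate of width one when it differs from $\rho$.

## 4 Examples

### 4.1 Quadratic objectives

If both $\psi_k$ are quadratic, then $\phi_k=0$ and $\mathcal E_t=\chi_0^2\sum_{j>2t}\pi_{0,j}W_j$. This is the error of the best polynomial approximation of a resolvent, as in the quadratic theory. Here $\omega_k=\psi_k''$, and $\varrho^2$ is the rate of Polyak momentum tuned to $[L_-,L_+]$, in agreement with [SP20].

### 4.2 Gaussian matrices and uniform singular values

For i.i.d. $\mathcal N(0,1/d)$ entries, $a_{k,j}=\sqrt\alpha$ when $k+j$ is odd and $a_{k,j}=1$ otherwise. Condition (7) holds, so the Gaussian ensemble is one of the exceptional cases.

Now take $n=d$ and singular values uniform on $[0,1]$. The $p_{k,j}$ are Legendre polynomials, with $a_{k,j}^2=j^2/(4j^2-1)$, so (7) fails. The points in Theorem 2(b) are not collinear either. An affine relation between their coordinates would be an identity of rational functions of $j$, but only the first coordinate has a pole at $j=1/2$, and only the second has one at $j=-5/2$.

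For this spectrum, width one is thus exponentially suboptimal on *every* non-quadratic problem satisfying Assumption 1. This includes the elastic net and ridge-penalized logistic regression.

### 4.3 Planted linear models

Suppose that the loss is $\ell((Fx)_j-y_j)$ with $y=Fx_\star+\text{noise}$, where $x_\star$ and the noise have i.i.d. entries and are independent of $F$. Translating $x$ by $x_\star$ gives a problem of the form (1). A method that is told $x_\star$ and the noise can compute $y$ in one pass. If the translated problem satisfies our assumptions, the lower bounds therefore apply with $t+1$ in place of $t$. We claim no matching upper bound here, since Algorithm 1 would use $x_\star$.

## 5 Proof of Theorem 1

The proof has three steps:

1. solve (5) and show that $e_r\to0$;
2. show that Algorithm 1 follows (6) and converges to $\hat x$;
3. run Algorithm 1 after an arbitrary method, and measure how much of its limit that method had already found.

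**Lemma 1 (Fixed point).** *The system (4)–(5) has a solution with $\omega_k,\tau_k>0$. For any such solution:*

- *$\phi_k$ is $C^1$, concave and nondecreasing, with $\phi_k(0)=0$, $\phi_k'(0)=\beta_k$ and $\phi_k\le W_k$;*
- *$\mathrm{spr}\,M(1)<1$;*
- *$0<e_{r+2}\le e_r\le\tau_r^2$, and $e_r\to0$.*

*Proof.* See Appendix C. ∎

For $v,v'\in E_k$, write $\langle v,v'\rangle=v^\top v'/N_k$.

**Lemma 2 (State evolution).** *For $r'\le r$ of the same parity, in probability,*

$$
\langle h^r,h^{r'}\rangle\to\tau_r^2-e_{r'},\qquad\langle w^r,w^{r'}\rangle\to W_r-\phi_r(e_{r'}),\qquad\langle h^r,w^{r'}\rangle,\ \langle h^{r'},w^r\rangle\to0 .
$$

*There is a constant $C$ such that, for all even $T$,*

$$
\|\chi_0(h^T+w^T)-\hat x\|^2/d\le C(e_T+e_{T+1})+o(1).
$$

*Proof.* See Appendix D. ∎

The normalized squared distance between the outputs after $2t$ rounds and after $T\ge2t$ rounds therefore tends to $\mathcal E_t-\mathcal E_{T/2}$. Letting $T\to\infty$ proves Theorem 1(b).

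For the lower bound, we summarize a method by finitely many numbers. A *profile* consists of $\Delta_m\ge0$ for $0\le m<2t$ and $\bar e_r\in[0,\tau_r^2]$ for $0\le r\le2t$, subject to the constraints below. Put $A_m=\Delta_m+\Delta_{m-2}+\cdots$, with $A_m=0$ for $m<0$. We require

$$
\sigma_m:=W_m-A_m-\phi_m(\bar e_m)\ge0,\qquad \delta_r:=\bar e_r-\sum_{j\ge1}\pi_{r,j}(W_{r-j}-A_{r-j})\ge0. \tag{8}
$$

Informally, if $(h,w)$ solves (2), then $\Delta_m$ is the part of $w$ first queried in round $m+1$, and $\bar e_r$ is the part of $h$ still unknown after round $r$.

Width one imposes a further constraint. All $c_{k,j}$ with $j\ge1$ are nonzero (Lemma 4), so for $i\in\{1,2\}$ we may set

$$
\theta^{(i)}_{k,j}=\frac{c_{k,j+i}}{a_{k,j+1}\cdots a_{k,j+i}\;c_{k,j}} .
$$

An *obstruction* is a tuple $(i,k,j,j')$ with $j>j'\ge1$ and $\theta^{(i)}_{k,j}\ne\theta^{(i)}_{k+j-j',j'}$.

**Lemma 3 (Arbitrary methods).** *Every method with $t$ passes and width $o(d)$ satisfies*

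$$
\|x^{\rm out}-\hat x\|^2/d\ \ge\ \min_{\text{profiles}}\chi_0^2\big(\bar e_{2t}+\phi_0(\bar e_{2t})\big)-o(1).
$$

*Given an obstruction, there is $c_0>0$, independent of $t$, such that for width one the minimum may be restricted to profiles with*

$$
\delta_{m+j}+\delta_{m+j+i}\ \ge\ c_0\min(\Delta_m,\Delta_{m+j-j'})\qquad\text{for all } m\equiv k,\ \ 0\le m\le2t-j-i. \tag{9}
$$

*Proof.* See Appendix E. ∎

Eliminating $A$ from (8) gives

$$
\bar e_r=\delta_r+\sum_{l=1}^r\pi_{r,l}\big(\phi_{r-l}(\bar e_{r-l})+\sigma_{r-l}\big)+\sum_{l>r}\pi_{r,l}W_{r-l}. \tag{10}
$$

Since the $\phi_k$ are nondecreasing, comparison with (6) gives $\bar e_r\ge e_r$ by induction. This proves Theorem 1(a). ∎

## 6 Convergence analysis

**Lemma 4 (Resolvent coefficients).**

*(a) We have $c_{k,j}\ne0$ for $j\ge1$. The four entries of $P(z)$ have the same radius of convergence $z_e>1$.*

*(b) Condition (7) holds if and only if the $\theta^{(1)}_{k,j}$, $j\ge1$, depend only on the parity of $k+j$. If $\theta^{(2)}_{k,j}$ is constant over even $j\ge2$, then the points in Theorem 2(b) are collinear.*

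*(c) Under Assumption 2, $z_e=1/\varrho$ and $P_{00}(z_e)=P_{11}(z_e)=\infty$.*

*Proof.* See Appendix F. ∎

We call a block $k$ *active* if $\beta_k>0$, and a time $r$ active if its block is. On an inactive block, $\phi_k=0$.

### 6.1 The optimal rate: proof of Corollary 1

We have $z_*>1$, because $z_e>1$ and $\mathrm{spr}\,M(1)<1$. Since $e_{2t}\le\mathcal E_t/\chi_0^2\le(1+\beta_0)e_{2t}$, we must show that $\sum_{r\text{ even}}e_rz^r$ has radius of convergence $z_*$.

Let $1<z<z_*$. Multiply (6) by $z^r$, use $\phi_k(e)\le\beta_ke$, and sum over $r\le r_1$ of each parity. The vector $Y\in\mathbb R^2$ of these partial sums satisfies $Y\le M(z)Y+C$ entrywise, with $C$ independent of $r_1$. As $\mathrm{spr}\,M(z)<1$, the sums are bounded.

Conversely, suppose that the even series converges at some $z>1$. By (5), some $W_k$ is positive, so the second sum in (6) gives $z\le z_e$. If $\beta_1>0$, the bound $\pi_{0,1}\phi_1(e_{r-1})\le e_r$ for even $r$ shows that the odd series converges too.

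Given $\epsilon>0$, choose $r_0$ such that $\phi_r(e_r)\ge(1-\epsilon)\beta_re_r$ for $r\ge r_0$. On the active blocks, the sums $Y_k=\sum_{r\ge r_0,\,r\equiv k}e_rz^r$ are positive and finite, and (6) gives $Y\ge(1-\epsilon)M(z)Y$. The inactive columns of $M$ vanish. Letting $\epsilon\to0$, we get $\mathrm{spr}\,M(z')\le z'/z<1$ for all $1\le z'<z$. Hence $z\le z_*$.

Finally, let Assumption 2 hold. If no block is active, then $z_*=z_e=1/\varrho$. If $k$ is active, then $M_{kk}(z)\to\infty$ as $z\uparrow z_e$. In that case $z_*<z_e$, and $\mathrm{spr}\,M(z_*)=1$ by continuity. ∎

### 6.2 When width one suffices

Assume (7). Put $\dot h^r=h^r-h^{r-2}$ and $\dot w^r=w^r-w^{r-2}$, where vectors with negative index are zero. Then

$$
\dot h^r=\sum_{j=1}^rc_{r-j,j}\,p_{r-j,j}(S)\,\dot w^{r-j}.
$$

For $r\ge1$, multiply by $S$ and apply (3). By Lemma 4(b), $\theta=\theta^{(1)}_{r-j,j}$ does not depend on $j$. The terms whose degree goes up therefore sum to $\dot h^{r+1}/\theta$, up to a multiple of $S\dot w^r$.

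The terms whose degree goes down have coefficients

$$
a_{r-j,j}\,c_{r-j,j}=a_{r-j,j}^2\,\theta^{(1)}_{r-j,j-1}\,c_{r-j,j-1}\qquad(j\ge2),
$$

and the prefactor of $c_{r-j,j-1}$ is the same for all $j\ge3$. Their sum is thus a combination of $\dot h^{r-1}$, $S\dot w^{r-2}$ and $\dot w^{r-1}$. We conclude that, for deterministic scalars $b_1,\dots,b_4$ depending on $r$,

$$
\dot h^{r+1}=S\big(\theta\dot h^r+b_1\dot w^r+b_2\dot w^{r-2}\big)+b_3\dot h^{r-1}+b_4\dot w^{r-1}.
$$

Each round, including the first, needs one product. This proves the first half of Theorem 2(a).

If both $\psi_k$ are quadratic, then $w^r=\zeta_r(0)$ depends only on the parity of $r$ and is known from the start. Horner's rule then computes $h^{2t}$ with one product per round, which proves Theorem 2(c).

### 6.3 When width one is slower

In the remaining cases, Lemma 4(b) provides an obstruction $(i,k,j,j')$ for which the blocks $k$, $k+j-j'$, $k+j$ and $k+j+i$ are all active. In case (a) it has $i=1$. In case (b) it has $i=2$, with $j$ and $j'$ even. Put $J_0=j+i+2$.

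The idea is that a nearly optimal profile has small slacks $\sigma$ and $\delta$ while making steady progress, and (9) forbids this.

**A comparison sequence.** By Corollary 1 and the Perron–Frobenius theorem, there is $v$ with $M(z_*)v=v$. Both entries of $v$ are positive, since the active columns of $M(z_*)$ are positive.

Fix a small $\epsilon>0$ and let $\underline e_r=Cv_rz^{-r}$. Choose $J\ge J_0$ large, then $z\in[\frac{1+z_*}2,z_*)$ close to $z_*$, then $C>0$ small. We can ensure that

$$
\sum_{l=1}^J\pi_{r,l}\,\phi_{r-l}(\underline e_{r-l})\ge(1-\epsilon)\,\underline e_r\qquad(r\ge J). \tag{11}
$$

We can also ensure that $\underline e_r\le e_r$ for $r\le J+J_0$, and that $\phi_l'\ge\beta_l/2$ on $[0,2\max_r\underline e_r]$ for both blocks $l$. None of these choices depends on $t$.

**Claim.** If $\epsilon$ is small enough, every profile satisfying (9) has $\bar e_r\ge\underline e_r$ at all active times.

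Suppose that $r$ is the first active time where this fails. Then $r>J+J_0$, because $\bar e_r\ge e_r$. By (10) and (11),

$$
\sum_{l=1}^{J_0}\pi_{r,l}\Big(\sigma_{r-l}+\big[\phi_{r-l}(\bar e_{r-l})-\phi_{r-l}(\underline e_{r-l})\big]\Big)\le\epsilon\,\underline e_r ,
$$

and every $\sigma$ and every bracket is nonnegative. In what follows, implicit constants do not depend on $\epsilon$.

Let $m\in[r-J_0,r)$ be active. Then $\underline e_m\asymp\underline e_r$, and both $\sigma_m$ and $\phi_m(\bar e_m)-\phi_m(\underline e_m)$ are $O(\epsilon)\underline e_r$. For small $\epsilon$, the lower bound on $\phi_m'$ gives $\bar e_m-\underline e_m=O(\epsilon)\underline e_r$. Applying (10) and (11) at time $m$, we get

$$
\delta_m\le\bar e_m-(1-\epsilon)\underline e_m=O(\epsilon)\,\underline e_r .
$$

On the other hand, (8) gives

$$
\Delta_m=A_m-A_{m-2}\ \ge\ \phi_m(\underline e_{m-2})-\phi_m(\bar e_m)-\sigma_m\ \ge\ \frac{\beta_m}2(z^2-1)\,\underline e_m-O(\epsilon)\,\underline e_r .
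$$

Apply (9) with the $m\in\{r-J_0,r-J_0+1\}$ that satisfies $m\equiv k$. The four times involved are active and lie in $[r-J_0,r)$. The left side is $O(\epsilon)\underline e_r$, while the right side is at least a fixed positive multiple of $\underline e_r$. For small $\epsilon$ this is a contradiction, and the claim follows.

Using (10) and (11) once more when $2t\ge J$, we get $\bar e_{2t}\ge(1-\epsilon)\underline e_{2t}$ for every $t$. Lemma 3 then gives exponential suboptimality with $\rho_1=z^{-2}>\rho$. This completes the proof of Theorem 2. ∎

## Appendix A. Gaussian matrices with few columns

Call a random function $\Phi$ *regular* if it has a deterministic Lipschitz constant and $\mathbb E\,\Phi(0)^2<\infty$. It acts on vectors through i.i.d. copies. The functions $\eta_k$, $\zeta_k$ and their smoothings are regular (see Appendix C).

**Lemma 5.** *Let $H$ be a standard Gaussian matrix with $N$ rows and $o(N)$ columns, independent of the copies of a pair $(\Phi,\tilde\Phi)$ of regular functions. The following hold uniformly over bounded $e\ge0$ and over vectors $b,\tilde b$ of bounded norm.*

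*(a) We have $N^{-1}\Phi^{[e]}(Hb)^\top\tilde\Phi(H\tilde b)=\mathbb E[\Phi^{[e]}(Y)\tilde\Phi(\tilde Y)]+o(1)$, where $(Y,\tilde Y)$ is centered Gaussian with covariance the Gram matrix of $(b,\tilde b)$.*

*(b) Split $H=(H',H'')$ and $b=(b',b'')$. Let $\Pi$ be a random orthogonal projector of rank $o(N)$, and suppose that $H''$ is independent of the triple formed by $\Pi$, $H'$ and the copies of $\Phi$. Then*

$$
N^{-1}\|\Pi\,\Phi(Hb)\|^2\le\mathbb E\big[\Phi^{[\|b''\|^2]}(\|b'\|Z)^2\big]+o(1).
$$

*Proof.* (a) Condition on the functions. For fixed parameters, $\|\Phi^{[e]}(Hb)\pm\tilde\Phi(H\tilde b)\|$ is an $O(1)$-Lipschitz function of $H$. By Gaussian concentration, it is within $\epsilon\sqrt N$ of its root mean square, except with probability $2\exp(-c_\epsilon N)$ for large $N$.

The event $\|H\|\le2\sqrt N$ has probability tending to one. On it, the same norm is $O(\sqrt N)$-Lipschitz in $(\sqrt e,b,\tilde b)$. A union bound over an $\epsilon$-net, of size $\exp(o(N))$, makes the estimate uniform.

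The normalized root mean square depends only on $e$ and on the Gram matrix, and is equicontinuous in them. By the law of large numbers it converges uniformly. Polarization gives (a).

(b) Condition on $\Pi$, $H'$ and the functions. The vector $X=\Phi(Hb)-\Phi^{[\|b''\|^2]}(H'b')$ has independent centered coordinates with bounded variances. Hence $\mathbb E\|\Pi X\|^2=O(\mathrm{rank}\,\Pi)=o(N)$. The same concentration and net argument gives $\sup_b\|\Pi X\|=o(\sqrt N)$. Now apply (a) to $\|\Phi^{[\|b''\|^2]}(H'b')\|$, which is the case $\tilde\Phi=0$ of the norm estimate above. ∎

## Appendix B. Revealing the Haar matrices

Write $S=O^\top DO$, where $O=\mathrm{diag}(O_0,O_1)$ and $D=\begin{pmatrix}0&\Sigma^\top\\\Sigma&0\end{pmatrix}$. Consider a run with a fixed number of rounds and width $o(d)$. We reveal $O$ gradually, as in [RSF19, Lu21], keeping track of the subspace $V_k\subset E_k$ on which $O_k$ is known. Round $r$ is answered in two stages.

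- **Forward steps.** For each query $q$ in turn, let $v$ be the normalized projection of $q$ on $V_{r-1}^\perp$. Reveal $u=Ov$, and add $v$ to $V_{r-1}$. These steps form *generation* $r-1$.
- **Backward steps.** For each query $q$ in turn, let $u$ be the normalized projection of $DOq$ on $(OV_r)^\perp$. Reveal $v=O^\top u$, and add $v$ to $V_r$.

A step is skipped if the projection vanishes. After the round, the answers $Sq$ are known, and all queries and answers lie in $V_0\oplus V_1$.

Given the past, each $O_k$ is a uniformly random isometry from $V_k^\perp$ to $(OV_k)^\perp$. We may therefore attach an independent standard Gaussian vector to every step, skipped or not. The revealed vector is realized as the normalized projection of this Gaussian vector on the relevant orthogonal complement.

Let $G_k$ and $H_k$ have as columns the Gaussian vectors of the forward and backward steps in block $k$, over the whole run. Let $U_k^{\rm f},V_k^{\rm f},U_k^{\rm b},V_k^{\rm b}$ collect the corresponding vectors $u$ and $v$, with zero columns for skipped steps. Coefficient vectors are always taken to vanish on skipped steps.

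**Lemma 6.** *Uniformly over coefficient vectors of bounded norm,*

$$
U_k^{\rm f}\nu=G_k\nu/\sqrt{N_k}+o(1),\qquad V_k^{\rm b}b=H_kb/\sqrt{N_k}+o(1) \tag{12}
$$

*in Euclidean norm. For fixed continuous functions $Q$ and $\tilde Q$, and with the same uniformity,*

$$
\big(Q(D)U_k^{\rm f}\nu\big)^\top\tilde Q(D)U_l^{\rm f}\tilde\nu=\mathbf 1_{k=l}\ \nu^\top\tilde\nu\int Q\tilde Q\,d\mu_k+o(1). \tag{13}
$$

*Proof.* Number the steps of block $k$ in order. The Gaussian vector of an unskipped forward step $i$ is

$$
\mathsf g_i=\ell_iu_i+\sum_{i'<i}(u_{i'}^\top\mathsf g_i)\,u_{i'}.
$$

Given the past, $\ell_i^2$ is chi-squared with $N_k-o(d)$ degrees of freedom. A union bound gives $\max_i|\ell_i/\sqrt{N_k}-1|=o(1)$.

Let $\Xi$ be the matrix with entries $\mathbf 1_{i'<i}\,u_{i'}^\top\mathsf g_i$. For fixed unit vectors $x,y$, the sum

$$
x^\top\Xi y=\sum_iy_i\Big(\sum_{i'<i}x_{i'}u_{i'}\Big)^\top\mathsf g_i
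$$

has conditionally centered Gaussian increments with variances at most $y_i^2$. It is therefore sub-Gaussian with variance proxy one. A net argument gives $\|\Xi\|=o(\sqrt d)$. This proves the first estimate in (12), and the second is symmetric.

For a deterministic bounded matrix $B$, the Hanson–Wright inequality and a net give $\|G_k^\top BG_l-\mathbf 1_{k=l}\,\mathrm{tr}(B)I\|=o(d)$. Apply this to the blocks of $(Q\tilde Q)(D)$. The $k$-th diagonal block has normalized trace tending to $\int Q\tilde Q\,d\mu_k$, which gives (13). ∎

## Appendix C. Proof of Lemma 1

### C.1 Existence of a fixed point

Let $B_k=\psi_k(0)-\inf\psi_k$. We have $B_0\le f(0)$ and $B_1\le g(0)$, so $\mathbb EB_k<\infty$. If $\xi=\eta_k(h)$, then $h-\gamma_k\xi\in\partial\psi_k(\xi)$, and strong convexity gives

$$
\xi(h-\gamma_k\xi)\ge\frac\lambda2\xi^2-B_k. \tag{14}
$$

In particular $\eta_k(0)^2\le2B_k/\lambda$. Also $0\le\eta_k'\le1/(\gamma_k+\lambda)$, so $\eta_k$ is regular.

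The even and odd parts of $R_k$ satisfy

$$
\omega_k\chi_k^2(R_k^{\rm even}+1)^2+\omega_{k+1}\chi_{k+1}^2(R_k^{\rm odd})^2=\frac{\omega_{k+1}}{\omega_0\omega_1+s^2}.
$$

Integrating against $\mu_k$, and using (4) and Parseval's identity, we get

$$
\sum_l\alpha_l\,\omega_l\chi_l^2\,P_{lk}(1)=\alpha_k\gamma_k\chi_k^2. \tag{15}
$$

We now use the variables $\vartheta_k=1/\omega_k$. Let $q(s)=1+\vartheta_0\vartheta_1s^2$ and $I_k=\int q^{-1}d\mu_k$. Then

$$
\chi_k=\vartheta_kI_k,\qquad\gamma_k=\frac{\vartheta_{k+1}}{I_k}\int\frac{s^2}{q}\,d\mu_k,\qquad\frac{R_k}{\chi_k}=\frac{\gamma_k-\vartheta_{k+1}s^2}{I_k\,q}+\frac{(-1)^ks}{I_0I_1\,q},
$$

and $I_k+\gamma_k\chi_k=1$. So $\chi_k$, $\gamma_k$ and $\bar P_{lk}=P_{lk}(1)/\chi_k^2$ extend continuously to $\vartheta\in[0,1/\lambda]^2$. On this square $\bar P_{01}>0$, and $\bar P_{11}>0$ whenever $\vartheta_0>0$. Identity (15) becomes $\sum_l\alpha_lI_l\chi_l\bar P_{lk}=\alpha_k\gamma_k$.

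Fix $0<\epsilon<1<\Lambda$. For $(\vartheta,\tau^2)\in[0,1/\lambda]^2\times[\epsilon,\Lambda]^2$, put $\xi_k=\eta_k(\tau_kZ)$ and

$$
\tilde\chi_k=\mathbb E\,\eta_k'(\tau_kZ)=\frac{\mathbb E[Z\xi_k]}{\tau_k},\qquad \bar W_k=\mathbb E(\xi_k-\tilde\chi_k\tau_kZ)^2=\mathbb E\xi_k^2-\tilde\chi_k^2\tau_k^2 .
$$

The map

$$
\vartheta_k\mapsto\frac{\tilde\chi_k}{1-\gamma_k\tilde\chi_k},\qquad\tau_l^2\mapsto\min\Big(\Lambda,\ \epsilon+\sum_k\bar P_{lk}\bar W_k\Big)
$$

sends this box continuously into itself. By Brouwer's theorem it has a fixed point, at which $\tilde\chi_k=\chi_k$.

Multiply the inequality $\tau_l^2\le\epsilon+\sum_k\bar P_{lk}\bar W_k$ by $\alpha_lI_l\chi_l$ and sum over $l$. Using $I_k+\gamma_k\chi_k=1$, we obtain

$$
\sum_k\alpha_k\,\mathbb E\big[\xi_k(\tau_kZ-\gamma_k\xi_k)\big]=\sum_k\alpha_k\big(\chi_k\tau_k^2-\gamma_k\mathbb E\xi_k^2\big)\le C\epsilon .
$$

By (14), $\bar W_k\le\mathbb E\xi_k^2$ is bounded independently of $\epsilon$ and $\Lambda$. For a large fixed $\Lambda$, the truncation is therefore inactive.

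Let $\epsilon\to0$ along a convergent subsequence. In the limit, $\tau_l^2=\sum_k\bar P_{lk}\bar W_k$ with $\bar W_k=\mathbb E(\xi_k-\chi_k\tau_kZ)^2$, and $\chi_k=\mathbb E\eta_k'(\tau_kZ)$ whenever $\tau_k>0$. It remains to check positivity.

1. When $g'(0)\ne0$, the continuous function $\eta_1(h)-\chi_1h$ is nonzero at $h=0$. Hence $\bar W_1>0$, and so $\tau_0>0$.
2. When the domain of $f$ is not a point, $\eta_0$ is not constant. Hence $\chi_0>0$, so $\vartheta_0>0$, $\bar P_{11}>0$ and $\tau_1>0$.
3. A nonnegative $g$ with $g'(0)\ne0$ is not affine, so $\eta_1$ is not constant. Hence $\chi_1>0$ and $\vartheta_1>0$.

We have found a solution of (4)–(5).

### C.2 Convergence of the recursion

Expand $\zeta_k(\tau_kZ)$ in orthonormal Hermite polynomials of $Z$, with coefficients $z_i$ that depend on the random function. Then

$$
\phi_k(e)=\sum_{i\ge1}\mathbb E[z_i^2]\,\big(1-(1-e/\tau_k^2)^i\big),\qquad\sum_{i\ge1}i\,\mathbb E[z_i^2]=\tau_k^2\beta_k .
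$$

This gives the stated properties of $\phi_k$. Moreover,

$$
\beta_k=\frac{\mathbb E\,\eta_k'(\tau_kZ)^2}{\chi_k^2}-1\le\frac1{(\gamma_k+\lambda)\chi_k}-1<\frac{\omega_k}{\gamma_k}.
$$

By (15), right multiplication by $M(1)$ strictly decreases both entries of the positive row vector $(\alpha_l\omega_l\chi_l^2)_l$. Hence $\mathrm{spr}\,M(1)<1$.

Induction in (6) gives $e_{r+2}\le e_r\le\tau_r^2$. The second sum in (6) is positive by Lemma 4(a). The vector $e_\infty$ of limits along even and odd times satisfies $e_\infty\le M(1)e_\infty$, so it vanishes. ∎

## Appendix D. Proof of Lemma 2

Let $T$ be even. We run an arbitrary method of width $o(d)$ for a fixed number of passes, possibly zero. We then run Algorithm 1 from scratch for $T+2$ rounds, and apply Appendix B to the combined run.

Call a random vector of $E_k$ *forward* if it equals $\sqrt{N_k}\,V_k^{\rm f}\nu+o(\sqrt d)$, and *backward* if it equals $\sqrt{N_k}\,V_k^{\rm b}b+o(\sqrt d)$, with coefficient vectors bounded in probability. Forward and backward vectors are asymptotically orthogonal. By (12), a backward vector equals $H_kb+o(\sqrt d)$.

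We prove by induction on $r\le T+1$ that $h^r$ is backward, that $w^r$ is forward, and that the inner products have the stated limits.

**The vector $h^r$.** It is a combination of queries and answers, so it lies in $V_r$. The earlier $w^m$ are forward, and $\int p_{k,j}\,d\mu_k=0$ for $j\ge1$. Hence (13) gives $\|(U_r^{\rm f})^\top Oh^r\|=o(\sqrt d)$, so $h^r$ is backward. Again by (13), and then by (5) and (6),

$$
\langle h^r,h^{r'}\rangle=\sum_{j=1}^{r'}\pi_{r,j}\langle w^{r-j},w^{r'-j}\rangle+o(1)=\tau_r^2-e_{r'}+o(1).
$$

**The vector $w^r$.** We now have $w^r=\zeta_r^{[e_r]}(H_rb)+o(\sqrt d)$, with $\|b\|^2\to\tau_r^2-e_r$. The first equation in (5) gives

$$
\mathbb E\,(\zeta_r^{[e_r]})'\big(\sqrt{\tau_r^2-e_r}\,Z\big)=\mathbb E\,\zeta_r'(\tau_rZ)=0 .
$$

Lemma 5(a) and Gaussian integration by parts yield $\sup_{\|\tilde b\|\le1}|\langle H_r\tilde b,w^r\rangle|=o(1)$. The vector $w^r$ is queried in the next round, so it lies in $V_r$. By (12), it is forward.

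In the limit, $h^r$ is $h^{r'}$ plus an independent Gaussian of variance $e_{r'}-e_r$. Lemma 5(a) therefore gives $\langle w^r,w^{r'}\rangle\to W_r-\phi_r(e_{r'})$. This closes the induction.

**Distance to the minimizer.** Let

$$
h=(h_0,h_1)=(h^T,h^{T+1}),\qquad w=(w_0,w_1)=(w^T,w^{T+1}).
$$

Take $r\in\{T,T+1\}$. Split each $R_k$ into its expansion up to degree $r$ and a continuous remainder, and apply (13). This gives

$$
\frac{\|h_r-(Rw)_r\|^2}{N_r}\le\sum_{j=1}^r\pi_{r,j}\,\phi_{r-j}(e_{r-j})+\sum_{j>r}\pi_{r,j}W_{r-j}+o(1)=e_r+o(1). \tag{16}
$$

Put $\xi=\chi(h+w)$. By the definition of $R$,

$$
h-\gamma\xi+K\xi=(\omega+K)\,\chi\,(h-Rw).
$$

The blocks of $\xi$ are $\eta_r^{[e_r]}(h^r)$, so each coordinate is within $\sqrt{e_r}/\lambda$ of the corresponding coordinate of $\tilde\xi=\eta(h)$. It follows that the vector $h-\gamma\tilde\xi+K\tilde\xi$, which belongs to $(\partial\psi+K)(\tilde\xi)$, has squared norm at most $Cd\,(e_T+e_{T+1})+o(d)$.

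The operator $\partial\psi+K$ is $\lambda$-strongly monotone, and $\hat\xi$ is its zero. The same bound, with another constant, therefore holds for $\|\tilde\xi-\hat\xi\|^2$ and for $\|\xi-\hat\xi\|^2$. ∎

## Appendix E. Proof of Lemma 3

Run the given method for $t$ passes, then Algorithm 1, as in Appendix D. The final vectors have the form

$$
w_k=\sqrt{N_k}\,V_k^{\rm f}\nu_k+o(\sqrt d),\qquad h_k=\sqrt{N_k}\,V_k^{\rm b}b_k+o(\sqrt d).
$$

For $m<2t$, let $\Delta_m$ be the squared norm of the part of $\nu_m$ in generation $m$. For $r\le2t$, define $\bar e_r$ by letting $\tau_r^2-\bar e_r$ be the squared norm of the part of $b_r$ in rounds at most $r$.

We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to $\epsilon_T+o(1)$, where $\epsilon_T$ is deterministic and tends to zero as $T\to\infty$.

### E.1 The nonlinear step and the output

The vectors $v$ of generations at most $m$ are determined by the functions, the seed and the Gaussian vectors of rounds at most $m$. They are thus independent of the later columns of $H_m$.

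Apply Lemma 5(b) to the projector on their span in block $m$, and to $w_m=\zeta_m^{[e]}(H_mb_m)+o(\sqrt d)$, where $e$ is $e_T$ or $e_{T+1}$. Here $e+\|b_m''\|^2=\bar e_m+o(1)$. We obtain

$$
A_m\le W_m-\phi_m(\bar e_m)+o(1),
$$

that is, $\sigma_m\gtrsim0$.

In the same way, $x^{\rm out}$ is independent of the columns of $H_0$ from rounds after $2t$. Let $\Pi$ project on $x^{\rm out}$, and let $\xi_0=\eta_0^{[e_T]}(h_0)$. Gaussian integration by parts gives

$$
\mathbb E\Big[\eta_0^{[e]}\big(\sqrt{\tau_0^2-e}\,Z\big)^2\Big]=\chi_0^2\big(\tau_0^2-e+W_0-\phi_0(e)\big).
$$

Lemma 5 then yields

$$
\frac{\|x^{\rm out}-\xi_0\|^2}d\ge\frac{\|\xi_0\|^2-\|\Pi\xi_0\|^2}d\gtrsim\chi_0^2\big(\bar e_{2t}+\phi_0(\bar e_{2t})\big). \tag{17}
$$

By Lemma 2 and the triangle inequality, the same lower bound holds for $\|x^{\rm out}-\hat x\|^2/d$.

### E.2 The linear step

For an unskipped forward step $\iota$ of generation $m$, let $u_{\iota,j}=p_{m,j}(D)u_\iota\in E_{m+j}$. We call $m+j$ its *level*. By (13), the vectors $u_{\iota,j}$ with $j\le2t$ have Gram matrix $I+o(1)$ in operator norm. Let

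$$
\mathcal K_r=\mathrm{span}\{u_{\iota,j}:\ \iota\text{ of generation } m<r,\ \ m+j\le r,\ \ m+j\equiv r\}.
$$

At the end of round $r$, we have $OV_r\subset\mathcal K_r$. To see this, argue by induction. Before the round, $OV_r$ lies in the span of $\mathcal K_{r-2}$ and of generation $r-2$. After the forward steps, each rotated query $Oq$ lies in the span of $\mathcal K_{r-1}$ and of generation $r-1$. By (3), $DOq\in\mathcal K_r$.

In particular, $\mathcal K_r$ contains the span $\mathcal B_r$ of the backward vectors $u$ of block $r$ from rounds at most $r$.

Let $y=Oh_r/\sqrt{N_r}$. Writing $\nu(\iota)$ for the coefficient of step $\iota$ in $\nu_0$ or $\nu_1$, set

$$
y_r=\sum\sqrt{\alpha_m/\alpha_r}\ c_{m,j}\,\nu(\iota)\,u_{\iota,j},
$$

where the sum runs over the generators of $\mathcal K_r$.

By (16), $y$ is approximately the component in $E_r$ of $\sum_k\sqrt{\alpha_k/\alpha_r}\,R_k(D)U_k^{\rm f}\nu_k$. By (13), its projection on $\mathcal K_r$ is therefore $\approx y_r$, and

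$$
\|y_r\|^2\approx\sum_{j=1}^r\pi_{r,j}A_{r-j}.
$$

The projection of $y$ on $\mathcal B_r$ has squared norm $\tau_r^2-\bar e_r+o(1)$. Since $\mathcal B_r\subset\mathcal K_r$, Pythagoras' theorem and (5) give

$$
\delta_r\approx\mathrm{dist}(y_r,\mathcal B_r)^2\ge0. \tag{18}
$$

### E.3 Width one

Each generation $m<2t$ now has at most one step. With probability tending to one, the generators are linearly independent. For a vector of $\mathcal K_r$, call its coefficients of level $r$ its *top coefficients*. They are indexed by the generations $m<r$.

Before round $r$, all vectors of $OV_r$ have zero top coefficients, and the round adds at most one dimension. The top coefficients of $OV_r$ are thus multiples of a single vector $(\mathsf t_m)_{m<r}$.

The next rotated query is a vector of $OV_r$ plus a multiple of the vector of generation $r$. By (3), the top coefficients of $OV_{r+1}$ at the generations $m<r$ are therefore multiples of $(a_{m,r-m+1}\mathsf t_m)_{m<r}$. Repeating the argument, those of $OV_{r+2}$ are multiples of $(a_{m,r-m+1}\,a_{m,r-m+2}\,\mathsf t_m)_{m<r}$.

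Take an obstruction $(i,k,j,j')$ and $m\equiv k$ as in (9). Set $r=m+j$ and $m'=r-j'$. If generation $m$ or $m'$ is skipped, then (9) follows from (18), up to the same errors. Otherwise, let $(X_1,X_2)$ be the top coefficients of $y_r$ at $m$ and $m'$. They satisfy

$$
X_1^2=\pi_{r,j}\Delta_m,\qquad X_2^2=\pi_{r,j'}\Delta_{m'}.
$$

Divide the top coefficients of $y_{r+i}$ at $m$ and $m'$ by the products of Jacobi coefficients above. The result is $\sqrt{\alpha_r/\alpha_{r+i}}\,(\theta X_1,\theta'X_2)$, where $\theta=\theta^{(i)}_{m,j}$ and $\theta'=\theta^{(i)}_{m',j'}$ are distinct.

Let $(n_1,n_2)$ be a unit vector orthogonal to $(\mathsf t_m,\mathsf t_{m'})$. By (18) and the near-orthonormality of the generators,

$$
\delta_r+\delta_{r+i}\ \gtrsim\ c\big[(n_1X_1+n_2X_2)^2+(\theta n_1X_1+\theta'n_2X_2)^2\big]\ \ge\ c'\big(n_1^2X_1^2+n_2^2X_2^2\big).
$$

The last inequality uses $\theta\ne\theta'$, and the constants $c,c'>0$ depend on neither $m$ nor $t$. The right side is at least $c_0\min(\Delta_m,\Delta_{m'})$, which is (9) up to the allowed errors.

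### E.4 Conclusion

With probability tending to one, the vector $(\Delta,\bar e)$ lies in a fixed compact set. It satisfies the finitely many continuous constraints (8), and (9) for width one, up to $\epsilon_T+o(1)$.

By compactness, for any $\epsilon>0$ and all large $T$, it is within $\epsilon$ of an exact solution of these constraints with probability tending to one. The law of $\|x^{\rm out}-\hat x\|$ does not depend on $T$, so (17) proves the lemma. ∎

## Appendix F. Proof of Lemma 4

**(a)** Fix $k$. Let $\hat c_j$ be the coefficients of $(\omega_{k+1}+(-1)^ks)/(\omega_0\omega_1+s^2)$ in the basis $(p_{k,j})$. Thus $\hat c_0=\chi_k$, and $\hat c_j=\chi_{k+j}c_{k,j}$ for $j\ge1$. Separating even and odd parts and using (3), we get

$$
\omega_{k+j}\hat c_j+(-1)^{k+j}\big(a_{k,j}\hat c_{j-1}+a_{k,j+1}\hat c_{j+1}\big)=0,\qquad j\ge1.
$$

Restrict this tridiagonal operator to $\ell^2(\{j,j+1,\dots\})$. It is the sum of a uniformly positive diagonal operator and a bounded antisymmetric one. It is therefore invertible, and the first diagonal entry $m_{k,j}$ of its inverse is positive. Solving for the tail of $\hat c$, and taking a Schur complement, gives

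$$
\hat c_j=-(-1)^{k+j}a_{k,j}\,m_{k,j}\,\hat c_{j-1},\qquad\frac1{m_{k,j}}=\omega_{k+j}+a_{k,j+1}^2\,m_{k,j+1}. \tag{19}
$$

So $c_{k,j}\ne0$ and $|c_{k,j+1}|\le C|c_{k,j}|$ for $j\ge1$. The two entries of each column of $P(z)$ thus have the same radius of convergence.

Away from zero we have $\mu_0=\alpha\mu_1$, so the sequences $c_{0,j}$ and $c_{1,j}$ are proportional along odd $j$. Hence all four radii agree. They exceed one, because $R_k$ is analytic near a real interval containing the support of $\mu_k$.

**(b)** By (19),

$$
\theta^{(1)}_{k,j}=(-1)^{k+j}\,m_{k,j+1}\,\chi_{k+j}/\chi_{k+j+1}.
$$

So the $\theta^{(1)}_{k,j}$ with $j\ge1$ depend only on the parity of $k+j$ exactly when the $m_{k,j}$ with $j\ge2$ do. This implies (7), by the second identity in (19). Conversely, (7) implies it, because $m_{k,j}$ is determined by the parity of $k+j$ and the sequence $(a_{k,l})_{l>j}$.

For even $j\ge2$, the $c_{k,j}$ are proportional to the coefficients of $1/(\omega_0\omega_1+s^2)$. Applying (3) twice and dropping the index $k$, we get, for even $j\ge4$,

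$$
a_{j-1}a_j\,c_{j-2}+(\omega_0\omega_1+a_j^2+a_{j+1}^2)\,c_j+a_{j+1}a_{j+2}\,c_{j+2}=0.
$$

If $\theta^{(2)}_{k,j}=\theta$ for all even $j\ge2$, this becomes

$$
\theta^{-1}+\omega_0\omega_1+(a_j^2+a_{j+1}^2)+\theta\,a_{j+1}^2a_{j+2}^2=0,
$$

so the points are collinear.

**(c)** Up to a constant factor, $\sum_{j>2t,\ j\text{ even}}\pi_{k,j}$ is the squared distance in $L^2(\mu_k)$ from $1/(\omega_0\omega_1+s^2)$ to the polynomials of degree at most $t$ in $s^2$. We show that this distance is of order exactly $\varrho^t$.

Map $s^2\in[L_-,L_+]$ affinely to $x\in[-1,1]$. The function becomes a multiple of $1/(x+x_0)$, with $x_0=(\kappa+1)/(\kappa-1)$. Its coefficient on the Chebyshev polynomial $\mathsf T_l$ is a fixed nonzero multiple of $(-\varrho)^l$ for $l\ge1$.

Truncating this series gives a uniform error $O(\varrho^t)$ on the interval. A possible atom at zero is handled by writing

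$$
\frac1{\omega_0\omega_1+s^2}=\frac1{\omega_0\omega_1}\Big(1-s^2\cdot\frac1{\omega_0\omega_1+s^2}\Big)
$$

and approximating the last factor in degree $t-1$.

For the lower bound, fix an integer $b\ge p+1$ and consider the functional

$$
Q\mapsto\int_{-1}^1Q(x)\,\mathsf T_{t+2b+1}(x)\,(1-x^2)^{b-1/2}\,dx .
$$

By Assumption 2, it is bounded on $L^2(\mu_k)$ uniformly in $t$. It vanishes on polynomials of degree at most $t$. The function $(1-x^2)^b/(x+x_0)$ equals $(1-x_0^2)^b/(x+x_0)$ plus a polynomial of degree $2b-1$. The value of the functional at $1/(x+x_0)$ therefore has modulus $c\varrho^t$ with $c>0$.

Thus $\sum_{j>2t,\ j\text{ even}}\pi_{k,j}\asymp\varrho^{2t}$, which gives $z_e=1/\varrho$. If $P_{kk}(z_e)$ were finite, this tail would be $o(\varrho^{2t})$. Hence $P_{kk}(z_e)=\infty$. ∎
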